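\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\uL}{\overline{\mathsf L}}
\newcommand{\lL}{\underline{\mathsf L}}
\newcommand{\uLam}{\overline{\Lambda}}
\newcommand{\lLam}{\underline{\Lambda}}

\begin{document}

\title{On the exponential tightness assumption in Bryc's lemma and in the joint Baldi--Bryc theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a sequence of random variables in a separable metric space satisfies the full LDP as soon as the limits in Bryc's inverse Varadhan lemma exist. No tightness is required, and the rate function need not be good. We then determine when tightness can likewise be dropped from the theorem of Gamboa, Nagel and Rouault which couples Bryc's lemma with Baldi's theorem. Our criterion is necessary and sufficient if the compact sets of the linear space are metrizable. For their spectral measures on an interval nothing can be gained: under their factorization hypothesis, the joint LDP with a variable in a Polish space holds if and only if this variable is exponentially tight.
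\end{abstract}

\section{Introduction}

In Section 3 of \cite{GNRadd}, Gamboa, Nagel and Rouault obtain a large deviation principle (LDP) for a pair $(X_n,Y_n)$. They test $X_n$ against linear functionals, as in Baldi's theorem, and $Y_n$ against bounded continuous functions, as in Bryc's lemma. From the latter they inherit the assumption that $(Y_n)$ is exponentially tight. However, this excludes every variable whose rate function is not good, for instance the trace of a Gaussian random matrix. We ask how far the assumption can be removed.

It turns out that Bryc's lemma does not need it. For a sequence in a separable metric space, the existence of the Laplace limits is by itself equivalent to the full LDP (Theorem \ref{free}). For the pair, the answer depends on the \emph{other} coordinate. Suppose that the space of $X_n$ has metrizable compact sets, and keep the remaining hypotheses of \cite{GNRadd}. Then the tightness of $(Y_n)$ can be dropped exactly when the rate function of $X_n$ is upper semicontinuous up to superexponentially rare events (Theorem \ref{crit}). The limiting generating function guarantees this only if the dimension is finite and the rate function has an open domain (Corollary \ref{data}).

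For the spectral measures treated in \cite{GNR,GNRadd}, and $Y_n$ in a Polish space, the assumption is optimal in a strong sense. The joint LDP fails for \emph{every} admissible sequence $(Y_n)$ which is not exponentially tight. Yet it holds for all these sequences once the measure is replaced by finitely many of its moments (Theorem \ref{spec}).

Earlier work is reviewed in Section \ref{known}. Sections \ref{one} and \ref{two} treat one variable and a pair, respectively, and Section \ref{appli} deals with spectral measures.

Throughout, $\X$ is a real vector space carrying the weak topology of a separating dual $\X^*$, and $C_b(\Y)$ is the space of bounded continuous real functions on a topological space $\Y$. A rate function is a lower semicontinuous map into $[0,\infty]$; it is good if its level sets are compact. An LDP has speed $n$ and always includes the upper bound for \emph{all} closed sets. For events $A_n$ we write
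\[
\uL(A_n)=\limsup_{n\to\infty}\frac1n\log\PP(A_n),\qquad
\lL(A_n)=\liminf_{n\to\infty}\frac1n\log\PP(A_n).
\]
If $(Z_n)$ satisfies an LDP in a regular space, then by Theorem 4.1.18 in \cite{DZ} its rate function is
\begin{equation}\label{local}
z\longmapsto-\inf\{\uL(Z_n\in W): W\text{ open},\ z\in W\}.
\end{equation}

\section{Known results under exponential tightness}\label{known}

We first state the two theorems under study. The first one comes from \cite{Bryc}; see also Theorem 4.4.2 in \cite{DZ}.

\begin{thm}[Bryc]\label{bryc}
Let $(Y_n)$ be exponentially tight in a completely regular Hausdorff space $\Y$. If $\Lambda(\varphi)=\lim_n\frac1n\log\E e^{n\varphi(Y_n)}$ exists for all $\varphi\in C_b(\Y)$, then the LDP holds with the good rate function $y\mapsto\sup_\varphi\{\varphi(y)-\Lambda(\varphi)\}$.
\end{thm}

Several substitutes for exponential tightness are known. Bell and Bryc \cite{BB} assume on a Polish space that $\Lambda(\varphi_k)\to0$ whenever $\varphi_k\downarrow0$, which again makes the rate function good. Comman \cite{C03,C08} allows rate functions which are not good. He shows that, for nets, the LDP amounts to the existence of $\Lambda$ together with a covering condition on the laws (see Proposition 2 and the proof of Corollary 1 in \cite{C08}). Weak LDPs without tightness are studied in \cite{KS}, and versions of Theorem \ref{bryc} for risk measures, under conditions of tightness type, in \cite{KZ,Zap}. It is also known that on a normal space the LDP follows if one \emph{assumes} a representation $\Lambda(\varphi)=\sup(\varphi-\I)$ with a rate function $\I$, see \cite{C03,KZ}. To our knowledge, it has not been observed that for sequences in a separable metric space no additional condition is needed.

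We say that a sequence $(X_n)$ in $\X$ satisfies (B) if it is exponentially tight and the following two conditions hold.
\begin{enumerate}
\item For a set $D\subset\X^*$ containing $0$, the limit
$G(x^*)=\lim_n\frac1n\log\E e^{n\langle x^*,X_n\rangle}$ exists in $\R$ whenever $x^*\in D$. We put
\[\I_X(x)=\sup_{x^*\in D}\{\langle x^*,x\rangle-G(x^*)\}.\]
\item Each $x$ with $\I_X(x)<\infty$ is the limit of a sequence $(x_k)$ in $\mathcal F$ such that $\I_X(x_k)\to\I_X(x)$. Here $\mathcal F$ consists of the points which are the unique minimizer of $\I_X-\langle x^*,\cdot\rangle$ for some $x^*\in D$ having a multiple $\gamma x^*\in D$ with $\gamma>1$.
\end{enumerate}
Given such a sequence, we call $(Y_n)$ \emph{admissible} if it is defined on the same probability space, or on an extension of it, and if for some $J:C_b(\Y)\to\R$
\begin{equation}\label{mixed}
\lim_{n\to\infty}\frac1n\log\E e^{n\langle x^*,X_n\rangle+n\varphi(Y_n)}=G(x^*)+J(\varphi)
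\qquad(x^*\in D,\ \varphi\in C_b(\Y)).
\end{equation}
We then put $\I_Y(y)=\sup_\varphi\{\varphi(y)-J(\varphi)\}$. In these terms Theorem 3.1 of \cite{GNRadd} reads as follows. (The requirement $0\in D$ is implicit there.)

\begin{thm}[Gamboa, Nagel and Rouault]\label{gnr}
Let $(X_n)$ satisfy {\rm (B)}, and let $(Y_n)$ be an admissible, exponentially tight sequence in a Hausdorff topological vector space. Then $(X_n,Y_n)$ satisfies the LDP with the good rate function $\I_X(x)+\I_Y(y)$.
\end{thm}

The choice $Y_n=0$ shows that under (B) the sequence $(X_n)$ satisfies the LDP with the good rate function $\I_X$. We need one more fact, for which see \cite{LS} or Exercise 4.1.10 in \cite{DZ}.

\begin{thm}[Lynch and Sethuraman]\label{ls}
A sequence in a Polish space which satisfies the LDP with a good rate function is exponentially tight.
\end{thm}

\section{Bryc's lemma without tightness}\label{one}

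We prove a quantitative statement: if the LDP is violated by a certain amount, then the Laplace exponent of some bounded continuous function oscillates by almost as much. Let $\uLam(\varphi)$ and $\lLam(\varphi)$ be the upper and the lower limit of $\frac1n\log\E e^{n\varphi(Y_n)}$, and set
\[
\I(y)=\sup_{\varphi\in C_b(\Y)}\{\varphi(y)-\uLam(\varphi)\},\qquad
\eta=\sup_{\varphi\in C_b(\Y)}\{\uLam(\varphi)-\lLam(\varphi)\}.
\]
Clearly $\I$ is a rate function.

\begin{thm}\label{free}
Let $(Y_n)$ be a sequence in a separable metric space $\Y$. More generally, $\Y$ may be any paracompact Hausdorff space, provided that the $Y_n$ take their values in a Lindel\"of subspace $\Y_0$. If $\eta<\infty$, then for all closed $F$ and open $O$
\begin{equation}\label{bounds}
\uL(Y_n\in F)\le-\inf_F\I+\eta,\qquad \lL(Y_n\in O)\ge-\inf_O\I-\eta .
\end{equation}
The sequence satisfies an LDP if and only if $\lim_n\frac1n\log\E e^{n\varphi(Y_n)}$ exists for every $\varphi\in C_b(\Y)$, and the rate function is then $\I$.
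\end{thm}

Only the upper bound requires a new argument. It is a large deviation counterpart of Alexandrov's theorem on the weak sequential completeness of spaces of measures (Section 8.7 in \cite{Bog}). We borrow two classical devices from that subject: Schur's gliding hump, and the passage to a discrete space by a partition of unity, as in \cite{Con}. The lower bound is proved as in Lemma 4.4.6 of \cite{DZ}.

\begin{proof}
{\bf Upper bound}: Let $F$ be closed and $b=-\uL(Y_n\in F)\geq0$. We have to show $\inf_F\I\le b+\eta$. So we fix a real number $a$ with $b<a<\inf_F\I$, and construct $\varphi\in C_b(\Y)$ such that
\begin{equation}\label{goal}
\uLam(\varphi)\ge-b,\qquad\lLam(\varphi)\le-a .
\end{equation}
This gives $\eta\ge a-b$, which suffices.

For $y\in F$ choose $\varphi_y\in C_b(\Y)$ with $\varphi_y(y)-\uLam(\varphi_y)>a$. The open set $U_y=\{\varphi_y>a+\uLam(\varphi_y)\}$ contains $y$, and $\uL(Y_n\in U_y)\le-a$ by Markov's inequality. Let $(\rho_i)$ be a locally finite continuous partition of unity subordinate to the cover formed by $F^c$ and the sets $U_y$. Let $N$ be the set of indices $i$ for which $\rho_i$ does not vanish identically on $F\cap\Y_0$. Since $\Y_0$ is Lindel\"of, $N$ is countable. For $i\in N$ the function $\rho_i$ vanishes outside some $U_y$, and $\sum_{i\in N}\rho_i=1$ on $F\cap\Y_0$. Define measures of mass at most one on $N$ by
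\[
m_n(S)=\E\sum_{i\in S}\rho_i(Y_n).
\]
For every finite $S\subset N$ we have
\begin{equation}\label{finite}
\limsup_{n\to\infty}\frac1n\log m_n(S)\le-a .
\end{equation}

We now pick integers $n_1<n_2<\cdots$ and finite sets $\emptyset=S_0\subset S_1\subset\cdots\subset N$. Given $S_{k-1}$, the definition of $b$ and \eqref{finite} provide arbitrarily large $n_k$ with
\[
\PP(Y_{n_k}\in F)\ge e^{-n_k(b+1/k)},\qquad m_{n_k}(S_{k-1})\le e^{-n_k(a-1/k)}.
\]
Once $n_k$ is fixed, countable additivity provides a finite $S_k\supset S_{k-1}$ with $m_{n_k}(N\setminus S_k)\le e^{-n_ka}$. The blocks $T_k=S_k\setminus S_{k-1}$ are disjoint, and
\begin{equation}\label{hump}
m_{n_k}(N\setminus T_k)\le r_k:=2e^{-n_k(a-1/k)}.
\end{equation}
Let $T$ be the union of the blocks with even index, and $\rho=\sum_{i\in T}\rho_i$. By local finiteness, $\rho:\Y\to[0,1]$ is continuous. Take a continuous $\theta:[0,1]\to[-a,0]$ equal to $-a$ on $[0,1/3]$ and to $0$ on $[2/3,1]$, and set $\varphi=\theta\circ\rho$.

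If $k$ is odd, then $T\subset N\setminus T_k$, so $\E\rho(Y_{n_k})\le r_k$ by \eqref{hump}. Hence
\[
\E e^{n_k\varphi(Y_{n_k})}\le e^{-n_ka}+\PP(\rho(Y_{n_k})>1/3)\le e^{-n_ka}+3r_k .
\]
If $k$ is even, then $N\setminus T\subset N\setminus T_k$. On $F\cap\Y_0$ we have $1-\rho=\sum_{i\in N\setminus T}\rho_i$, so \eqref{hump} yields $\PP(Y_{n_k}\in F,\ \rho(Y_{n_k})<2/3)\le3r_k$. Hence
\[
\E e^{n_k\varphi(Y_{n_k})}\ge\PP(\rho(Y_{n_k})\ge2/3)\ge e^{-n_k(b+1/k)}-3r_k .
\]
As $a>b$, the last two displays imply \eqref{goal}.

{\bf Lower bound}: Let $y\in O$ with $\I(y)<\infty$. Choose a continuous $\psi:\Y\to[0,1]$ with $\psi(y)=1$ and $\psi=0$ off $O$. For $t>0$ and $\varphi=t(\psi-1)$ we have $\E e^{n\varphi(Y_n)}\le\PP(Y_n\in O)+e^{-nt}$, and therefore
\[
\max\{\lL(Y_n\in O),-t\}\ge\lLam(\varphi)\ge\uLam(\varphi)-\eta\ge-\I(y)-\eta .
\]
Letting $t\to\infty$ completes the proof of \eqref{bounds}.

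{\bf The equivalence}: If all limits exist, then $\eta=0$ and \eqref{bounds} is the LDP. The converse is Varadhan's lemma, which for bounded $\varphi$ does not require a good rate function. Indeed, assume the LDP with rate $\I'$ and let $\delta>0$. Finitely many of the closed sets $\{j\delta\le\varphi\le(j+1)\delta\}$ cover $\Y$, whence $\uLam(\varphi)\le\sup(\varphi-\I')+\delta$. The open sets $\{\varphi>\varphi(y)-\delta\}$ give $\lLam(\varphi)\ge\sup(\varphi-\I')-\delta$.
\end{proof}

The following examples mark the limits of Theorem \ref{free}.
\begin{enumerate}
\item \emph{The error term in the upper bound is attained.} On $\{0,1,2,\dots\}$, fix $c>0$ and give $Y_n$ the law $\frac14\delta_n+\sum_{k\ge1}2^{-k-2}e^{-nc}\delta_k$, completed by an atom at $0$. Then
\[\uLam(\varphi)=\max\Big\{\varphi(0),\ \sup_{k\ge1}\varphi(k)-c,\ \limsup_k\varphi(k)\Big\},\]
and $\lLam$ is given by the same formula with $\liminf$. So $\eta=c$ and $\I=c$ on $F=\{1,2,\dots\}$, while $\uL(Y_n\in F)=0$.
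\item \emph{Uniformly continuous functions are not enough, even on $\R$.} Let $Y_n$ be uniform on $\{1,\dots,n,n+\frac1{2n}\}$. For bounded uniformly continuous $\varphi$ the limit exists and equals $\sup_{k\geq1}\varphi(k)$. The function \eqref{local} is infinite on the closed set $\{k+\frac1{2k}:k\ge1\}$, whose probability is $1/(n+1)$. Thus there is no LDP.
\item \emph{Sequences cannot be replaced by nets.} Take $Y_n=n$ in $\R$. By Tychonoff's theorem, $\varphi(n)$ converges for all $\varphi\in C_b(\R)$ along a suitable subnet. But \eqref{local} is identically infinite, which rules out an LDP.
\item \emph{Paracompactness cannot be omitted.} Let $\Y$ be the locally compact space obtained from the product of ordinal intervals $[0,\omega_1]\times[0,\omega]$ by deleting $(\omega_1,\omega)$. Every $\varphi\in C_b(\Y)$ extends continuously to the deleted point (8.20 in \cite{GJ}). So all limits exist for $Y_n=(\omega_1,n)$, and again \eqref{local} is identically infinite.
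\end{enumerate}

\section{A criterion for the joint LDP}\label{two}

In view of Theorem \ref{free}, one may expect that the tightness of $(Y_n)$ can be deleted from Theorem \ref{gnr} as well. This depends on $(X_n)$, in the following way. From now on $\Y$ is a separable metric space. In particular, every open subset of a product with $\Y$ is a countable union of open rectangles, so that the pairs below are Borel measurable.

\begin{thm}\label{crit}
Let $(X_n)$ satisfy {\rm (B)}, and consider the following statements.
\begin{enumerate}
\item[\rm(i)] For every admissible $(Y_n)$ in a separable metric space, $(X_n,Y_n)$ satisfies the LDP with rate function $\I_X(x)+\I_Y(y)$.
\item[\rm(ii)] For every admissible $(Y_n)$ in $\R$, the pair satisfies some LDP.
\item[\rm(iii)] Whenever $\I_X(x)<\infty$ and $\delta>0$,
\[
\inf_{U\ni x\ \mathrm{open}}\uL\big(X_n\in U,\ \I_X(X_n)>\I_X(x)+\delta\big)=-\infty .
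\]
\end{enumerate}
Then {\rm(iii)} implies {\rm(i)}, and {\rm(i)} implies {\rm(ii)}. If the compact subsets of $\X$ are metrizable, the three statements are equivalent.
\end{thm}

The metrizability assumption holds in a separable Banach space with its weak topology, and in the dual of such a space with its weak$^*$ topology. If only the limit $G$ is known, the criterion takes a simple form.

\begin{cor}\label{data}
Assume that the compact subsets of $\X$ are metrizable, and that some sequence satisfies {\rm (B)} with given $D$ and $G$. Then {\rm(i)} holds for all such sequences if and only if $\X$ is finite dimensional and $\{\I_X<\infty\}$ is open.
\end{cor}

When $X_n$ itself lies outside the domain of its rate function, the failure is not confined to specially constructed sequences $(Y_n)$.

\begin{thm}\label{sing}
Let $(X_n)$ satisfy {\rm (B)}, and suppose that for each $n$ there is a closed set $\Sigma_n\subset\{\I_X=\infty\}$ with $\PP(X_n\in \Sigma_n)=1$. Let $(Y_n)$ be an admissible sequence in a Polish space. Then $(X_n,Y_n)$ satisfies an LDP if and only if $(Y_n)$ is exponentially tight.
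\end{thm}

We prepare the proofs with two lemmas. The first one says that rectangles never cause any trouble.

\begin{lem}\label{rect}
Let $(X_n)$ satisfy {\rm (B)} and let $(Y_n)$ be admissible. For closed sets $S\subset\X$, $C\subset\Y$ and open sets $U\subset\X$, $V\subset\Y$,
\begin{align}
\uL(X_n\in S,\ Y_n\in C)&\le-\inf_S\I_X-\inf_C\I_Y,\label{rup}\\
\lL(X_n\in U,\ Y_n\in V)&\ge-\inf_U\I_X-\inf_V\I_Y.\label{rlow}
\end{align}
If the pair satisfies an LDP, its rate function is $\I_X(x)+\I_Y(y)$.
\end{lem}

\begin{proof}
{\bf Upper bound}: Fix $x^*\in D$. For large $n$ let $\mathbb Q_n$ be the probability whose density with respect to $\PP$ is proportional to $e^{n\langle x^*,X_n\rangle}$. By \eqref{mixed}, the Laplace limits of $Y_n$ under $\mathbb Q_n$ exist and are given by $J$. So Theorem \ref{free} yields the LDP for $Y_n$ under $\mathbb Q_n$, with rate $\I_Y$. For the open half-space $W=\{\langle x^*,\cdot\rangle-G(x^*)>a\}$ we have
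\[
\PP(X_n\in W,\ Y_n\in C)\le e^{-n(a+G(x^*))}\,\E e^{n\langle x^*,X_n\rangle}\,\mathbb Q_n(Y_n\in C),
\]
and therefore $\uL(X_n\in W,\ Y_n\in C)\le-a-\inf_C\I_Y$. If $a<\inf_S\I_X$ and $K$ is compact, finitely many such half-spaces cover $S\cap K$. Thus
\[
\uL(X_n\in S,\ Y_n\in C)\le\max\big\{-a-\inf_C\I_Y,\ \uL(X_n\notin K)\big\},
\]
and \eqref{rup} follows from the exponential tightness of $(X_n)$.

{\bf Lower bound}: Let $y\in V$, and let $\psi:\Y\to[0,1]$ be continuous with $\psi(y)=1$ and $\psi=0$ off $V$. The real sequence $\psi(Y_n)$ is bounded and admissible. Its rate at the point $1$ is
\[\sup_{g\in C_b(\R)}\{g(\psi(y))-J(g\circ\psi)\}\le\I_Y(y).\]
Theorem \ref{gnr}, applied to $(X_n,\psi(Y_n))$ and the set $U\times(0,\infty)$, gives \eqref{rlow}.

The last assertion follows from \eqref{local} and the two bounds, since $\I_X$ and $\I_Y$ are lower semicontinuous and both spaces are regular.
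\end{proof}

The second lemma does not use the linear structure, which will be convenient in Section \ref{appli}.

\begin{lem}\label{glue}
Let $(Z_n)$ be exponentially tight in a regular Hausdorff space $\Z$, and let $H$ be a good rate function on $\Z$. Assume that \eqref{rup}, \eqref{rlow} and {\rm(iii)} hold with $(Z_n,H)$ in place of $(X_n,\I_X)$. Then $(Z_n,Y_n)$ satisfies the LDP with rate function $H(z)+\I_Y(y)$.
\end{lem}

\begin{proof}
The lower bound is contained in \eqref{rlow}. Let $F\subset\Z\times\Y$ be closed, let $a$ be a real number below the infimum of $H(z)+\I_Y(y)$ on $F$, and let $\delta>0$. We claim that each $z\in\Z$ has a closed neighbourhood $U$ with
\begin{equation}\label{strip}
\uL\big((Z_n,Y_n)\in F,\ Z_n\in U\big)\le-a+2\delta .
\end{equation}
Finitely many such neighbourhoods cover any compact subset of $\Z$. By exponential tightness, the claim therefore implies $\uL((Z_n,Y_n)\in F)\le-a+2\delta$, and the lemma.

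If $H(z)=\infty$, take $U\subset\{H>a\}$ and apply \eqref{rup} with $C=\Y$. Otherwise consider the compact set $K=\{H\le H(z)+\delta\}$ and
\[
C=\{y\in\Y:\ (z',y)\in F\text{ for some }z'\in K\}.
\]
The projection along a compact factor is a closed map, so $C$ is closed. Moreover $\I_Y\ge a-H(z)-\delta$ on $C$. By (iii) and regularity, there is a closed neighbourhood $U\subset\{H>H(z)-\delta\}$ of $z$ with $\uL(Z_n\in U\setminus K)\le-a$. The event in \eqref{strip} is contained in
\[\{Z_n\in U\setminus K\}\cup\{Z_n\in U,\ Y_n\in C\}.\]
By \eqref{rup}, the second event has exponent at most $-(H(z)-\delta)-(a-H(z)-\delta)=-a+2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
The two lemmas show that (iii) implies (i), and (i) obviously implies (ii). Assume now that compact sets are metrizable and that (iii) fails for some $x$ and $\delta$. We construct a sequence $(Y_n)$ contradicting (ii).

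{\bf Construction}: Let $A$ be the open set $\{\I_X>\I_X(x)+\delta\}$, and put
\[
b=-\inf_{U\ni x\ \mathrm{open}}\uL(X_n\in U\cap A)<\infty,\qquad c=b-\I_X(x).
\]
By \eqref{local}, $c\ge0$. Choose a compact set $K\ni x$ with $\uL(X_n\notin K)<-b$. Then $\uL(X_n\in U\cap A\cap K)\ge-b$ for every open $U\ni x$. Let $B_k$ be the open ball of radius $1/k$ around $x$ in $K$, for a compatible metric on $K$. We find $n_1<n_2<\cdots$ with $\PP(X_{n_k}\in B_k\cap A)>e^{-n_k(b+1/k)}$. The set $B_k\cap A$ is open in $K$, hence $\sigma$-compact. So it contains a compact set $C_k$ with
\[
p_k:=\PP(X_{n_k}\in C_k)\ge e^{-n_k(b+1/k)}.
\]
Take $\xi$ uniform on $[0,1]$ and $W_n$ with
\[
\PP(W_n=k)=2^{-k-1}e^{-nc}\quad(k\ge1),\qquad\PP(W_n=0)=1-\tfrac12e^{-nc},
\]
such that $X_n$, $\xi$ and $W_n$ are independent. The event
\[
E_k=\big\{X_{n_k}\in C_k,\ \xi\le e^{-n_k(b+1/k)}/(2p_k)\big\}
\]
has probability $\frac12e^{-n_k(b+1/k)}$ and is contained in $\{\xi\le1/2\}$. Define $Y_n=k$ if $n=n_k$ and $E_k$ occurs, and $Y_n=W_n$ in all other cases.

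{\bf Admissibility}: For $\varphi\in C_b(\R)$,
\[
\lim_{n\to\infty}\frac1n\log\E e^{n\varphi(W_n)}=J(\varphi):=\max\Big\{\varphi(0),\ \sup_{k\ge1}\varphi(k)-c\Big\}.
\]
Let $x^*\in D$ and $M_n=\E e^{n\langle x^*,X_n\rangle}\,\E e^{n\varphi(W_n)}$. Since $Y_n=W_n$ on $\{\xi>1/2\}$,
\[
\tfrac12M_n\le\E e^{n\langle x^*,X_n\rangle+n\varphi(Y_n)}\le M_n+R_n,
\]
where $R_n=0$ off the subsequence $(n_k)$ and
\[
R_{n_k}=\exp\Big\{n_k\Big(\sup_{z\in C_k}\langle x^*,z\rangle+\varphi(k)-b\Big)\Big\}.
\]
The supremum tends to $\langle x^*,x\rangle$ because $C_k\subset B_k$. In addition,
\[\langle x^*,x\rangle-b=\langle x^*,x\rangle-\I_X(x)-c\le G(x^*)-c .\]
Hence $\limsup_n\frac1n\log R_n\le G(x^*)+J(\varphi)$, and \eqref{mixed} holds.

{\bf Failure of the upper bound}: Let $k\ge1$. If $\varphi(k)=c$ and $\varphi$ vanishes at the other integers, then $J(\varphi)=0$. Thus $\I_Y(k)\ge c$. The set $F=\bigcup_{k\ge1}C_k\times\{k\}$ is closed in $\X\times\R$, and on $F$
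\[\I_X+\I_Y\ge\I_X(x)+\delta+c=b+\delta.\]
But $(X_{n_k},Y_{n_k})\in F$ on $E_k$, so $\uL((X_n,Y_n)\in F)\ge-b$. By the last assertion of Lemma \ref{rect}, the pair satisfies no LDP.
\end{proof}

\begin{proof}[Proof of Corollary \ref{data}]
In finite dimension, a convex function is continuous on any open set where it is finite. So the stated condition implies (iii).

Conversely, let (i) hold for all sequences. We first show that
\begin{equation}\label{usc}
x_n\to x\quad\Longrightarrow\quad\limsup_n\I_X(x_n)\le\I_X(x).
\end{equation}
If not, there are $\delta>0$ and $x_n\to x$ with $\I_X(x)<\infty$ and $\I_X(x_n)>\I_X(x)+\delta$ for all $n$. Take $(X_n)$ satisfying (B). Using an independent coin, set $X_n'=x_n$ with probability $\frac12e^{-n\I_X(x)}$ and $X_n'=X_n$ otherwise. The new sequence is exponentially tight, and its limit at $x^*\in D$ is
\[\max\{G(x^*),\ \langle x^*,x\rangle-\I_X(x)\}=G(x^*).\]
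So it satisfies (B) with the same $D$ and $G$. It violates (iii), contrary to Theorem \ref{crit}. This proves \eqref{usc}.

The good rate function $\I_X$ vanishes at some $x_0$. The set $B=\{v:\I_X(x_0+v)\le1\}$ is compact and convex, and contains $0$. By \eqref{usc}, every sequence tending to $0$ eventually lies in $B$. Hence $B$ is absorbing and, since $2B$ is metrizable, $B$ is a neighbourhood of $0$ relative to $2B$. Every weak neighbourhood of $0$ contains a subspace of finite codimension. So there is such a subspace $N$ with $N\cap2B\subset B$. If $v\in N\cap B$, induction gives $2^jv\in B$ for all $j$, and compactness forces $v=0$. As $B$ is absorbing, $N=\{0\}$. Thus $\X$ is finite dimensional, and \eqref{usc} now shows that $\{\I_X<\infty\}$ is open.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sing}]
Lemma \ref{rect} gives the lower bound for open sets and, by a finite covering, the upper bound for compact sets. If $(Y_n)$ is exponentially tight, then so is the pair, and the full LDP follows.

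Assume that $(Y_n)$ is not exponentially tight. By Theorem \ref{free} it satisfies the LDP with rate $\I_Y$, and by Theorem \ref{ls} this rate is not good. So some level set $\{\I_Y\le a\}$ contains a sequence $(y_k)$ with no subsequence converging in $\Y$. The closed balls $V_k$ of centre $y_k$ and radius $1/k$ form a locally finite family. The lower bound provides $n_1<n_2<\cdots$ with $\PP(Y_{n_k}\in V_k)\ge e^{-n_k(a+1)}$. The set
\[F=\bigcup_{k\ge1}\Sigma_{n_k}\times V_k\]
is closed, and $\I_X+\I_Y$ is infinite on it. Yet $\uL((X_n,Y_n)\in F)\ge-a-1$. By Lemma \ref{rect}, there is no LDP.
\end{proof}

We have kept the exponential tightness of $(X_n)$, because in general it cannot be dropped even when $Y_n=0$. Take $\X=c_0$ and $D=\ell^1$, and let $X_n$ be $0$ or $e_1+\dots+e_n$ with probability $1/2$ each. Then $G(x^*)=(\sum_ix_i^*)^+$. Testing with $t(e_i-e_j)$ shows that $\I_X$ is infinite off $0$, so both numbered conditions in (B) hold. But the closed set $\{x_1=1\}$ has probability $1/2$.

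\section{Joint LDP for spectral measures and their moments}\label{appli}

We now specialize to the setting of Section 4 of \cite{GNRadd}. Here $\X$ is the space of finite signed measures on $\Delta=[\alpha^-,\alpha^+]$, and $\X^*=C(\Delta)$. Let $\mu_V$ be a probability measure without atoms whose support is $\Delta$, and put
\begin{equation}\label{G}
D=\{f\in C(\Delta):\max f<1\},\qquad G(f)=-\int\log(1-f)\,d\mu_V .
\end{equation}
It is shown in \cite{GNRadd} that this $G$ meets the second condition in (B), and that (B) holds for the non-normalized spectral measures of \cite{GNR} restricted to $\Delta$. For $\mu\in\X$ write $m_k(\mu)=(\int t^j\,d\mu(t))_{0\le j\le k}\in\R^{k+1}$.

\begin{thm}\label{spec}
Let $\mu_n$ be a random non-negative measure on $\Delta$ supported by at most $n$ points, such that $(\mu_n)$ satisfies {\rm (B)} with \eqref{G}. Let $(Y_n)$ be an admissible sequence in a Polish space.
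\begin{enumerate}
\item The pair $(\mu_n,Y_n)$ satisfies an LDP if and only if $(Y_n)$ is exponentially tight.
\item In any case, for every $k$, the pair $(m_k(\mu_n),Y_n)$ satisfies the LDP with rate function $H_k(m)+\I_Y(y)$, where $H_k(m)=\inf\{\I_X(\mu):m_k(\mu)=m\}$.
\end{enumerate}
\end{thm}

\begin{proof}
We first check that a measure $\mu$ with $\I_X(\mu)<\infty$ is non-negative and has infinite support. For continuous $u\ge0$ and $s>0$, the choice $f=-su$ gives
\[
\I_X(\mu)\ge-s\int u\,d\mu+\int\log(1+su)\,d\mu_V .
\]
If $\mu$ is not non-negative, take $u$ with $\int u\,d\mu<0$. If its support is finite, take $u$ vanishing exactly on the support. In both cases the right side tends to infinity with $s$.

Let $\Sigma_n$ be the set of non-negative measures supported by at most $n$ points. It is closed: the non-negative measures form a closed set, and one of them lies outside $\Sigma_n$ exactly when it gives positive integrals to some $n+1$ continuous non-negative functions with disjoint supports. Since $\I_X=\infty$ on $\Sigma_n$, the first assertion follows from Theorem \ref{sing}.

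For the second assertion, note that $m_k$ is linear and continuous. So $H_k$ is a good convex rate function, $Z_n=m_k(\mu_n)$ is exponentially tight, and \eqref{rup} and \eqref{rlow} pass to $(Z_n,H_k)$. We show that $\{H_k<\infty\}$ is open. Then $H_k$ is continuous on this set, (iii) holds trivially, and Lemma \ref{glue} applies.

Let $\I_X(\mu)<\infty$. The Gram matrix of $1,t,\dots,t^k$ in $L^2(\mu)$ is invertible, as $\mu$ has infinite support. So $p\mapsto m_k((1+p)\mu)$ is an affine bijection from the polynomials of degree at most $k$ onto $\R^{k+1}$. It remains to see that $\I_X((1+p)\mu)<\infty$ when $\max_\Delta|p|<1/2$. For $f\in D$ put $g=(1+f)/2$. Then $g\in D$ and $G(g)=G(f)+\log2$. From $f<1$ and $0<\frac12+p<1$ we get
\[f(1+p)=\tfrac12f+(\tfrac12+p)f\le g+1 .\]
Integrating, subtracting $G(f)$ and taking the supremum over $f$, we obtain
\[
\I_X((1+p)\mu)\le\I_X(\mu)+\mu(\Delta)+\log2<\infty .\qedhere
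\]
\end{proof}

This situation already occurs in the Gaussian unitary ensemble. Let $M_n$ be an $n\times n$ Hermitian matrix with density proportional to $\exp(-\frac n2\operatorname{tr}M^2)$, and let $\lambda_1,\dots,\lambda_n$ be its eigenvalues. Let $\gamma_1,\dots,\gamma_n$ be independent exponential variables of mean $1/n$, independent of $M_n$. Take $\Delta=[-2,2]$, let $\mu_V$ be the semicircle law, and set
\[
\mu_n=\sum_{i:\,\lambda_i\in\Delta}\gamma_i\delta_{\lambda_i},\qquad Y_n=\operatorname{tr}M_n .
\]
The bound $\PP(\mu_n(\Delta)>R)\le2^ne^{-nR/2}$ shows that $(\mu_n)$ is exponentially tight. For $f\in D$,
\[
\E\big[e^{n\int f\,d\mu_n}\,\big|\,M_n\big]=\exp\sum_{i=1}^nh(\lambda_i),
\]
where $h=-\log(1-f)$ on $\Delta$ and $h=0$ elsewhere. The function $h$ is bounded and $\mu_V$-almost everywhere continuous. By the LDP at speed $n^2$ of \cite{BAG}, the empirical eigenvalue distribution leaves any weak neighbourhood of $\mu_V$ with superexponentially small probability. Hence
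\[\uL\Big(\Big|\frac1n\sum_{i=1}^nh(\lambda_i)-G(f)\Big|>\varepsilon\Big)=-\infty\qquad(\varepsilon>0).\]
Since $Y_n$ is a function of $M_n$ and is standard Gaussian for every $n$, this yields \eqref{mixed} with $J(\varphi)=\sup\varphi$. So (B) holds and $(Y_n)$ is admissible with $\I_Y=0$, but $(Y_n)$ is not exponentially tight. By Theorem \ref{spec}, the pair $(m_k(\mu_n),\operatorname{tr}M_n)$ satisfies the full LDP for every $k$, while $(\mu_n,\operatorname{tr}M_n)$ satisfies no LDP at speed $n$.

\end{document}
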